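# Learning Configurations of Two-Way Switches: A Hardness Reduction, and an Algorithm for Known Series-Parallel Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A *two-way switch* operates two separate contacts, one closed in each of its positions. Coullard and Hellerstein asked whether hidden networks of switches that conduct in either position can be learned efficiently. The first main result of this paper is that learning networks of two-way switches with membership and equivalence queries is polynomially equivalent to learning arbitrary contact networks. Under standard cryptographic assumptions it cannot be done in polynomial time, even for planar networks of treewidth three.

The second main result is an algorithm for the case in which part of the wiring is known. Suppose hidden boxes, each computing a binary matroid port function, are joined in a known series-parallel frame. Suppose also that we know which box holds each contact, and that no box holds both contacts of a switch. The algorithm learns such a network on $n$ switches in polynomial time, with $O(n^2)$ equivalence queries and $O(n^3)$ membership queries.

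The two results give a dichotomy for known layouts whose frames come from a class closed under minors and substitution. Under the same cryptographic assumptions, polynomial time learning is possible if and only if the class excludes the Wheatstone bridge.

## 1 Introduction

Given a graph with terminals $s$ and $t$ whose edges are labeled by literals, the associated *contact network* reports whether the edges with true labels contain an $s$-$t$ path. It is a *switch configuration* if the labels are distinct unnegated variables. We call it a *two-way switch configuration* if the labels are distinct literals. Each switch then has at most one contact that is closed in position 1, and at most one that is closed in position 0. The two contacts need not share a vertex.

Coullard and Hellerstein [5] showed that switch configurations belong to a larger class, the *binary matroid port* (BMP) functions, and that this class is learnable in polynomial time with membership queries. They ended by asking how to model and learn networks whose switches can complete a circuit in both positions. In this paper we present two results on that question.

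We begin by showing that an arbitrary contact network can be concealed inside a two-way switch configuration. Membership queries to the configuration reveal nothing beyond the values of the concealed network. It follows that the two learning problems are equivalent (Theorem 5.1). The reduction is unconditional. With the cryptographic assumptions of Angluin and Kharitonov [4], it gives a negative answer to the question for two-way switch configurations.

In the reduction, everything is public except for one box, and that box is an ordinary switch configuration. It would be easy to learn in isolation. It becomes hard to learn because the second contacts of its switches are wired into Wheatstone bridges around it.

We also show that the bridges are necessary for hardness of this kind. We give a polynomial time algorithm for any number of hidden BMP boxes joined in a series-parallel frame of any depth (Theorem 7.1). The algorithm is told the frame and the box containing each contact, and the two contacts of a switch must lie in different boxes. Together, the theorems determine which classes of frames, closed under minors and substitution, allow efficient learning from a known layout (Theorem 7.2).

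Section 2 describes related work in computational learning theory. Sections 3 and 4 give the definitions and the computational model. Section 5 contains the reduction, and Sections 6 and 7 contain the algorithm. Section 8 describes what remains open, including the case of a series-parallel network whose layout is also hidden.

## 2 Computational learning theory and two-way switches

Angluin, Hellerstein, and Karpinski [3] learned monotone read-once formulas with membership queries. These formulas compute the same functions as series-parallel switch configurations. Raghavan and Schach [15] learned all switch configurations, and the ear decomposition algorithm of [5] learns all BMP functions.

Two-way switch configurations form a richer class. The familiar light controlled from two ends of a room computes $x_1x_2\vee\bar x_1\bar x_2$, in which each literal occurs once. The class also contains the $\mu$-branching programs, in which each variable labels at most one node. To see this, label the two edges leaving a node with the two literals of its variable, and ignore directions. Raghavan and Wilkins [16] learned $\mu$-branching programs with membership and equivalence queries. Read-twice DNF formulas are learnable in the same model [1, 7, 14].

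On the negative side, Angluin and Kharitonov [4] proved that formulas with three occurrences of each variable are cryptographically hard to learn. Their idea is to replace each variable by many copies. One occurrence of a copy is used for computing, and two more are used to check that the copies agree. Our reduction follows this plan, but has only one occurrence left for checking. A single contact in series with the rest of the network catches a change in one direction only, and so does a single contact in parallel. We use a bridge to move the contact between these two roles, and show that the switches controlling the bridge need only one-sided checks.

Our algorithm uses the orthogonality of circuits and cocircuits in a binary matroid, which underlies Lehman's characterization of BMP functions [11]. The assignment of orthogonal vectors to positive and negative inputs comes from the span programs of Karchmer and Wigderson [10]. Bounding mistakes by the dimension of a span is also a standard technique (see [8]).

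The difficulty here is that we may be unable to find any circuit or cocircuit of a box. Moving a switch to test one box also changes another, and this can mask the box being tested. We therefore cannot use the greedy reduction procedure of [5]. We show that it is enough to see one part of each circuit and the complementary part of each cocircuit. The orthogonality equations are then linear in the unseen entries.

## 3 Matroid and network definitions

For background on matroids, see [13]. All vector spaces are over GF[2]. We write $supp(y)$ for the support of a vector $y$, and $y|A$ for its restriction to the coordinates in $A$.

Let $E$ be a finite set, let $e\notin E$, and let $\mathcal V$ be a space of vectors indexed by $E\cup\{e\}$. The *BMP function* of $\mathcal V$ is the function $g$ on subsets of $E$ defined as follows: $g(X)=1$ if and only if some $y\in\mathcal V$ has $y[e]=1$ and $supp(y)\subseteq X\cup\{e\}$. This is the port function of the binary matroid with circuit space $\mathcal V$. BMP functions are monotone and can be evaluated by Gaussian elimination. They include the two constant functions and all switch configurations.

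**Property 1** *$g(X)=0$ if and only if some $z\in\mathcal V^\perp$ has $z[e]=1$ and $supp(z)\cap X=\emptyset$.*

Indeed, let $\mathcal W$ be the space of vectors supported in $X\cup\{e\}$. Then $g(X)=0$ says that the unit vector at $e$ lies in $(\mathcal V\cap\mathcal W)^\perp=\mathcal V^\perp+\mathcal W^\perp$.

We refer to variables as *switches*, to literals as *contacts*, and to assignments as *settings*. A contact is *closed* if it is true, and *open* otherwise. The two contacts of a switch are *partners*. Opening a contact always closes its partner.

A *frame* is a graph with terminals $s$ and $t$ in which every edge lies on an $s$-$t$ path. Its edges are called *boxes*. A *layout* consists of a frame and a nonempty set $E_B$ of contacts for each box $B$. The sets $E_B$ are disjoint, and none contains a pair of partners. A contact need not belong to any box. A layout on $n$ switches has at most $2n$ boxes.

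A *boxed configuration* is a layout together with a BMP function $g_B$ on $E_B$ for each box $B$. For a setting $x$, let $X_B(x)$ be the set of closed contacts in $E_B$. Box $B$ is *on* at $x$ if $g_B(X_B(x))=1$, and *off* otherwise. The configuration computes the function $f$ that is 1 exactly when the boxes that are on contain an $s$-$t$ path. If every $g_B$ is given by a graph, as in a switch configuration, then $f$ is a two-way switch configuration.

Box $B$ is *critical* at $x$ if changing the state of $B$, while keeping the states of all other boxes, would change the output. In that case $f(x)=g_B(X_B(x))$.

To *substitute* one frame into another is to replace an edge of the second by a copy of the first, identifying the terminals of the copy with the ends of the edge. A *minor* of a frame is a frame obtained from it by deleting and contracting edges. A frame is *series-parallel* if it is built from single edges by series and parallel connections. The *Wheatstone bridge* is the frame with edges $sp$, $pt$, $sq$, $qt$, and $pq$. The following is due to Duffin [6]; see also [12].

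**Property 2** *A frame that is not series-parallel has the Wheatstone bridge as a minor.*

## 4 Computational model and cryptographic assumptions

A *membership query* asks for the value of the hidden function at a setting. An *equivalence query* proposes a hypothesis, and is answered either by "yes" or by a setting at which the hypothesis is wrong. An *exact* learning algorithm uses both kinds of query and must output a correct hypothesis.

A *PAC* learning algorithm, in this paper, uses membership queries and random examples from an arbitrary distribution. With probability at least $1-\delta$, it must output a hypothesis with error at most $\epsilon$. Polynomial time exact learning implies polynomial time PAC learning [2].

Running times are measured in terms of the number of variables, and also $1/\epsilon$ and $1/\delta$ in the PAC model. For contact networks and formulas, the algorithm is given a bound $m$ on the number of edges or leaves, and may take time polynomial in $m$. Our negative results allow arbitrary boolean circuits as hypotheses.

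By the *cryptographic assumption* we mean that at least one of the following problems is intractable, in the sense of [4]: recognizing quadratic residues modulo a composite, inverting RSA encryption, and factoring Blum integers.

**Theorem 4.1 (Angluin and Kharitonov [4])** *Under the cryptographic assumption, boolean formulas are not predictable in polynomial time with membership queries. In particular, they have no polynomial time PAC or exact learning algorithm.*

A formula over (AND, OR, NOT) with $m$ leaves is computed by a series-parallel contact network with $m$ edges. Hence Theorem 4.1 applies to these networks.

## 5 Simulating a Contact Network with Two-Way Switches

Give the edges $sp$, $pt$, $sq$, $qt$, $pq$ of the Wheatstone bridge the values $w$, $u$, $v$, $b$, $c$, respectively. Its output is
$$wu\ \vee\ vb\ \vee\ wcb\ \vee\ vcu .$$
For fixed $w,u,v,c$, this is either a constant or equal to $b$. In the latter case we call the bridge *transparent*.

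**Lemma 5.1** *If $u=1$, then the bridge is transparent if and only if $(w,u,v,c)=(0,1,1,0)$. If $v=0$, then it is transparent if and only if $(w,u,v,c)=(1,0,0,1)$.*

**Proof.** For $u=1$ the output is $w\vee v(b\vee c)$. For $v=0$ it is $w(u\vee cb)$. □

We now describe a layout $\Lambda(n,m)$, for positive integers $n$ and $m$. Let $J$ be the set of pairs $(\lambda,j)$ in which $\lambda$ is one of the literals $a_1,\bar a_1,\dots,a_n,\bar a_n$ and $1\le j\le m$. For each $k\in J$ there are four switches $x_k,u_k,v_k,c_k$, making $8nm$ switches in all.

Start with a single box $B_0$ holding all the contacts $x_k$. For each $k\in J$ in turn, take a new bridge and substitute the frame built so far for its edge $qt$. Label the other four edges of this bridge so that
$$(w,u,v,c)=(\bar x_k,\,u_k,\,v_k,\,c_k).$$
Let $W$ be the result. Next, form the series-parallel networks
$$S=\bigwedge_{i=1}^n\Big(\bigwedge_{j=1}^m\bar v_{(a_i,j)}\ \vee\ \bigwedge_{j=1}^m\bar v_{(\bar a_i,j)}\Big),\qquad
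T=\bigvee_{i=1}^n\Big(\bigvee_{j=1}^m\bar u_{(a_i,j)}\ \wedge\ \bigvee_{j=1}^m\bar u_{(\bar a_i,j)}\Big).$$
The layout $\Lambda(n,m)$ is obtained by joining $T$ in parallel with $W$, and joining $S$ in series with the result. Each box other than $B_0$ holds one contact, and we take it to be on when that contact is closed. No contact is used twice.

For $a\in\{0,1\}^n$, define the setting $code(a)$ by giving, for each $k=(\lambda,j)$,
$$(x_k,u_k,v_k,c_k)=\begin{cases}(1,1,1,0)&\text{if $\lambda$ is true at $a$,}\\ (0,0,0,1)&\text{if $\lambda$ is false at $a$.}\end{cases}$$

**Lemma 5.2** *Box $B_0$ is critical at a setting if and only if the setting is $code(a)$ for some $a$.*

**Proof.** Box $B_0$ is critical exactly when $S=1$, $T=0$, and every bridge is transparent. These conditions hold at $code(a)$.

Conversely, suppose they hold, and fix $i$. Since $T=0$, there is a literal $\lambda\in\{a_i,\bar a_i\}$ with $u_{(\lambda,j)}=1$ for all $j$. By Lemma 5.1, $(x_k,u_k,v_k,c_k)=(1,1,1,0)$ for all $k=(\lambda,j)$. Since $S=1$, there is a literal $\mu\in\{a_i,\bar a_i\}$ with $v_{(\mu,j)}=0$ for all $j$. By Lemma 5.1, $(x_k,u_k,v_k,c_k)=(0,0,0,1)$ for all $k=(\mu,j)$. Thus $\lambda\neq\mu$. Choosing each $a_i$ to make its literal $\lambda$ true, we see that the setting is $code(a)$. □

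Let $N$ be a contact network on $a_1,\dots,a_n$ with at most $m$ edges. Relabel the $j$th edge having label $\lambda$ with $x_{(\lambda,j)}$. This gives an ordinary switch configuration. Put it in box $B_0$, and call the resulting two-way switch configuration $f_N$.

**Lemma 5.3** *We have $f_N(code(a))=N(a)$ for every $a$. At every other setting, the value of $f_N$ is independent of $N$ and can be computed in polynomial time. If $N$ is series-parallel, then the graph of $f_N$ is planar and has treewidth at most three.*

**Proof.** At $code(a)$, box $B_0$ is critical, and each relabeled edge has the value that its old label has at $a$. At any other setting $B_0$ is not critical, so we may evaluate the frame with $B_0$ off.

For the last statement, add an edge $st$ to each graph in the construction. Substitution then becomes a 2-sum. The graph is built by 2-sums from triangles, triples of parallel edges, and copies of $K_4$. Planarity and treewidth at most three are both preserved by 2-sums. □

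**Theorem 5.1** *In each of the exact and PAC models, the following are equivalent.*

1. *Contact networks are learnable in polynomial time.*
2. *Two-way switch configurations are learnable in polynomial time.*
3. *The configurations $f_N$ are learnable in polynomial time when everything outside $B_0$ is given.*

*Moreover, under the cryptographic assumption, all three statements are false, even for planar graphs of treewidth at most three.*

**Proof.** A two-way switch configuration on $n$ switches is a contact network with at most $2n$ edges, so (1) implies (2). Clearly (2) implies (3).

Assume (3). To learn $N$, construct $\Lambda(n,m)$ and run the assumed algorithm with target $f_N$. By Lemma 5.3, each of its membership queries can be answered with at most one membership query to $N$.

In the exact model, when the algorithm proposes $h$, propose the function $a\mapsto h(code(a))$. If the answer is "yes," stop. If the answer is a counterexample $a$, return $code(a)$, which is a counterexample to $h$. All answers given to the algorithm are valid for $f_N$. So, unless we stop earlier, it outputs a hypothesis $h$ equal to $f_N$ in polynomial time. Then $a\mapsto h(code(a))$ equals $N$.

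In the PAC model, replace each example $(a,N(a))$ by $(code(a),N(a))$. The error of $h$ on the resulting distribution equals the error of $a\mapsto h(code(a))$ on the original one. This proves (1).

The same simulation learns series-parallel networks $N$ using only targets that are planar and have treewidth at most three. The last statement now follows from Theorem 4.1. □

## 6 Learning a Port from Parts of Circuits and Cocircuits

In this section we develop the procedure that will be applied to each box. Let $g$ be the BMP function of an unknown space $\mathcal V$ on $E\cup\{e\}$. We are given a partition $(L,R)$ of $E$ and the single value $g(R)$. Informally, we will be able to experiment by removing elements of $L$ and by adding elements of $R$.

A *positive sample* is a set $X\subseteq E$ such that $g(X)=1$ and $g(X-\{a\})=0$ for all $a\in X\cap L$. A vector $y$ *fits* this sample if it is 1 on $(X\cap L)\cup\{e\}$ and 0 on $E-X$.

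A *negative sample* is a set $Y\subseteq E$ such that $g(Y)=0$ and $g(Y\cup\{a\})=1$ for all $a\in R-Y$. A vector $z$ *fits* this sample if it is 1 on $(R-Y)\cup\{e\}$ and 0 on $Y$.

Thus a positive sample determines a fitting vector on $L\cup\{e\}$, and a negative sample determines a fitting vector on $R\cup\{e\}$.

**Lemma 6.1** *Every positive sample is fitted by a vector in $\mathcal V$, and every negative sample is fitted by a vector in $\mathcal V^\perp$.*

**Proof.** Let $y\in\mathcal V$ witness $g(X)=1$. If $y[a]=0$ for some $a\in X\cap L$, then $y$ also witnesses $g(X-\{a\})=1$, a contradiction. The second statement follows in the same way from Property 1. □

Suppose we hold positive samples $X_1,\dots,X_p$ and negative samples $Y_1,\dots,Y_q$, where $p,q\ge0$. A *completion* is a choice of vectors $y_i$ fitting $X_i$ and $z_j$ fitting $Y_j$ such that $y_i\cdot z_j=0$ for all $i$ and $j$.

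**Lemma 6.2** *The completions are the solutions of a consistent system of linear equations.*

**Proof.** The unknowns are the entries of $y_i$ on $X_i\cap R$ and the entries of $z_j$ on $L-Y_j$. Each product $y_i[a]z_j[a]$ therefore has at most one unknown factor. By Lemma 6.1, a solution exists. □

Extend $(L,R)$ to a partition $(L',R')$ of $E\cup\{e\}$ by putting $e$ in $L'$ if $g(R)=0$, and in $R'$ if $g(R)=1$. Let $\mathcal P$ be the span of the vectors $y_i|L'$, and let $\mathcal Q$ be the span of the vectors $z_j|R'$. These spaces depend only on the samples, and not on the completion.

**Procedure Port Completion**

Input: Partition $(L,R)$ of $E$, the value $g(R)$, and lists of positive and negative samples.
Output: A BMP function $h$ on $E$.

1. Find a completion by Gaussian elimination.
2. Let $\mathcal H$ be spanned by $y_1,\dots,y_p$ and by all vectors $y$ with $y|L'=0$ and $y|R'\in\mathcal Q^\perp$.
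3. Return the BMP function $h$ of $\mathcal H$.

The function $h$ may err in both directions. The next lemma shows that its errors are nevertheless restricted.

**Lemma 6.3** *The function $h$ agrees with $g$ on every sample. Moreover, for every $X\subseteq E$:*

1. *if $h(X)=0$, then $g(X\cap R)=0$;*
2. *if $h(X)=1$, then $g(X\cup R)=1$.*

**Proof.** By construction, $y_i\in\mathcal H$ and $z_j\in\mathcal H^\perp$. Hence $h(X_i)=1$ and, by Property 1, $h(Y_j)=0$.

For (1), suppose $g(X\cap R)=1$. Then $g(R)=1$, so $e\in R'$. Choose $y\in\mathcal V$ with $y[e]=1$ and $supp(y)\subseteq(X\cap R)\cup\{e\}$. Then $y|L'=0$. By Lemma 6.1, each $z_j$ agrees on $R'$ with a vector in $\mathcal V^\perp$, so $y|R'\in\mathcal Q^\perp$. Thus $y\in\mathcal H$, and $h(X)=1$.

For (2), we may assume $g(R)=0$, since $g$ is monotone. Then $e\in L'$. Let $y\in\mathcal H$ witness $h(X)=1$. We have $y|L'\in\mathcal P$. By Lemma 6.1, every vector in $\mathcal P$ is the restriction of a vector in $\mathcal V$. A vector in $\mathcal V$ that agrees with $y$ on $L'$ witnesses $g(X\cup R)=1$. □

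**Theorem 6.1** *Start with no samples. Repeatedly run Port Completion, and then add a sample on which its output disagrees with $g$. Fewer than $(|E|+3)^2/4$ samples can be added in this way.*

**Proof.** We associate with each completion a bilinear form $\kappa$ on $\mathcal P\times\mathcal Q$. Given $\alpha\in\mathcal P$ and $\beta\in\mathcal Q$, choose $y\in\mathcal H$ with $y|L'=\alpha$, and set
$$\kappa(\alpha,\beta)=(y|R')\cdot\beta .$$
This is well defined. A vector of $\mathcal H$ that vanishes on $L'$ is orthogonal to every $z_j$, and hence its restriction to $R'$ lies in $\mathcal Q^\perp$.

The form determines $\mathcal H$, because
$$\mathcal H=\{\,y:\ y|L'\in\mathcal P,\ \text{ and }\ (y|R')\cdot\beta=\kappa(y|L',\beta)\text{ for all }\beta\in\mathcal Q\,\}.$$
One inclusion is the definition of $\kappa$. For the other, take $y$ in the set on the right, and subtract a vector of $\mathcal H$ that agrees with it on $L'$. The difference vanishes on $L'$ and its restriction to $R'$ lies in $\mathcal Q^\perp$, so it belongs to $\mathcal H$.

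The form is in turn determined by its values
$$\kappa(y_i|L',\,z_j|R')=(y_i|R')\cdot(z_j|R'),$$
which are affine functions of the unknowns. By Lemma 6.2, the forms arising from all completions make up a nonempty affine subspace $\mathcal A$ of the space of bilinear forms on $\mathcal P\times\mathcal Q$. Define
$$d=\dim\mathcal P+\dim\mathcal Q+\operatorname{codim}\mathcal A .$$

We claim that $d$ increases whenever a sample is added. Let $\mathcal P^*,\mathcal Q^*,\mathcal A^*$ be the new spaces. A completion of the new list restricts to a completion of the old list. So restricting forms from $\mathcal P^*\times\mathcal Q^*$ to $\mathcal P\times\mathcal Q$ maps $\mathcal A^*$ into $\mathcal A$. Restriction is a surjective linear map between the spaces of all forms, and therefore $\operatorname{codim}\mathcal A^*\ge\operatorname{codim}\mathcal A$. This proves the claim if $\mathcal P$ or $\mathcal Q$ has grown.

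If neither has grown, then $\mathcal A^*\subseteq\mathcal A$. The form just used determines a function that is wrong on the new sample, so by Lemma 6.3 it does not belong to $\mathcal A^*$. Hence the codimension has increased.

Finally, since $|L'|+|R'|=|E|+1$,
$$0\le d\le|L'|+|R'|+|L'||R'|<(|L'|+1)(|R'|+1)\le(|E|+3)^2/4 .$$
The bound follows. □

## 7 Learning with a Known Series-Parallel Layout

Let $f$ be a boxed configuration on $n$ switches whose layout is known and has a series-parallel frame. We will run Port Completion separately for each box. The main task is to turn a counterexample for the whole network into a sample for a particular box.

The frame corresponds to a read-once (AND, OR) formula $\Phi$ whose leaves are the boxes. Two boxes are *in series* if their lowest common ancestor is an AND gate, and *in parallel* if it is an OR gate. A *path* is a set of leaves obtained by descending from the root into every child of an AND gate and into one child of an OR gate. A *cut* is defined in the same way with AND and OR exchanged.

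We use the following standard facts, which follow by induction on $\Phi$ (see [9]).

- $\Phi=1$ exactly when some path has all its boxes on, and $\Phi=0$ exactly when some cut has all its boxes off.
- The paths are the maximal sets of boxes that are pairwise in series. The cuts are the maximal sets of boxes that are pairwise in parallel.
- Every path has exactly one box in common with every cut.

For a nonempty set $\mathcal D$ of boxes, let $\Phi_{\mathcal D}$ be obtained by deleting all other leaves, together with the gates that then have no leaves below them. Two boxes of $\mathcal D$ are in series in $\Phi_{\mathcal D}$ if and only if they are in series in $\Phi$.

For each box $B$, let $R_B$ consist of the contacts in $E_B$ whose partners lie in boxes in parallel with $B$. Let $L_B=E_B-R_B$. The partner of a contact in $L_B$ lies in a box in series with $B$, or in no box.

**Lemma 7.1** *If $B$ is critical, then it remains critical when a contact in $L_B$ is opened or a contact in $R_B$ is closed.*

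**Proof.** Consider the subformulas that hang off the route from the root of $\Phi$ to $B$. Box $B$ is critical exactly when those hanging from AND gates have value 1 and those hanging from OR gates have value 0. Outside $B$, opening a contact of $L_B$ can only close a contact in a subformula of the first kind. Closing a contact of $R_B$ can only open a contact in a subformula of the second kind. By monotonicity, the value of that subformula is unchanged. □

Suppose we have a setting $x$ at which $B$ is critical. By Lemma 7.1, membership queries to $f$ let us do the following.

- We can find $g_B(R_B)$ with one query, by opening all of $L_B$ and closing all of $R_B$.
- If $B$ is on, we can find a positive sample contained in $X_B(x)$. Consider the closed contacts of $L_B$ in turn, and open each one if $f$ remains 1 when this is done.
- If $B$ is off, we can find a negative sample containing $X_B(x)$. Consider the open contacts of $R_B$ in turn, and close each one if $f$ remains 0 when this is done.

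One pass suffices in the last two cases, since $g_B$ is monotone. We refer to either pass as *one-sided reduction*. The next two lemmas are used to find settings at which a box is critical.

**Lemma 7.2** *Suppose $x'$ is obtained from $x$ by opening one contact of $B$, and suppose $f(x)=1$ and $f(x')=0$. Then $B$ is on at $x$, off at $x'$, and critical at both.*

**Proof.** In passing from $x$ to $x'$, no box other than $B$ can change from on to off. Hence $B$ does. Turning $B$ off at $x$ gives an output of at most $f(x')=0$. Turning $B$ on at $x'$ gives an output of at least $f(x)=1$. □

Given settings $x,x'$ and a box $D$, define settings $w^1$ and $w^0$ as follows. Where $x$ and $x'$ agree, both new settings agree with them. For any other switch, let $c$ be its contact that is closed at $x$. Close $c$ in $w^0$ if and only if it lies in a box in series with $D$. Close $c$ in $w^1$ if and only if it lies in $D$ or in a box in series with $D$. We say that the pair $(x,x')$ *exposes* $D$ if $f(w^1)=1$ and $f(w^0)=0$. This can be tested with two queries.

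**Lemma 7.3** *If $D$ belongs to a path whose boxes are on at $x$, and to a cut whose boxes are off at $x'$, then $(x,x')$ exposes $D$.*

**Proof.** The other boxes of the path are in series with $D$. Hence every contact in a box of the path that is closed at $x$ is also closed at $w^1$, and $f(w^1)=1$. No box of the cut is in series with $D$. Hence every contact in a box of the cut that is open at $x'$ is also open at $w^0$, and $f(w^0)=0$. □

When $D$ is exposed, we can *activate* it as follows. The setting $w^0$ is obtained from $w^1$ by opening contacts of $D$. Open them one at a time until $f$ changes. By Lemma 7.2, this gives settings $x_D^1$ and $x_D^0$ at which $D$ is critical, and is on and off respectively. Store these settings and find $g_D(R_D)$. Then run Port Completion with partition $(L_D,R_D)$ and no samples, obtaining a function $h_D$.

The algorithm maintains the set $\mathcal D$ of active boxes. Its hypothesis $h$ is the formula $\Phi_{\mathcal D}$ with the value $h_B(X_B(x))$ at each leaf $B$.

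**Two-Way Switch Algorithm**

Input: A layout with a series-parallel frame, and membership and equivalence oracles for a boxed configuration $f$ with that layout.
Output: A hypothesis equal to $f$.

1. Propose the constants 0 and 1, and return one of them if it is correct. Otherwise obtain $x,x'$ with $f(x)=1$ and $f(x')=0$. Activate a box exposed by $(x,x')$.
2. Propose $h$. If it is correct, return it. Otherwise let $x$ be the counterexample.
3. If $f(x)=1$, choose a cut $K$ of $\Phi_{\mathcal D}$ with $h_B(X_B(x))=0$ for all $B\in K$. Open the closed contacts in $\bigcup_{B\in K}L_B$ one at a time, stopping if $f$ changes.
   - (a) If $f$ changes on a contact of $B$, apply one-sided reduction to $B$ at the setting just before the change. Add the resulting positive sample and recompute $h_B$.
   - (b) Otherwise let $\tilde x$ be the final setting. Activate a box outside $\mathcal D$ that is exposed by $(\tilde x,x_B^0)$ for some $B\in\mathcal D$.
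4. If $f(x)=0$, choose a path $K$ of $\Phi_{\mathcal D}$ with $h_B(X_B(x))=1$ for all $B\in K$. Close the open contacts in $\bigcup_{B\in K}R_B$ one at a time, stopping if $f$ changes.
   - (a) If $f$ changes on a contact of $B$, apply one-sided reduction to $B$ at the setting just before the change. Add the resulting negative sample and recompute $h_B$.
   - (b) Otherwise let $\tilde x$ be the final setting. Activate a box outside $\mathcal D$ that is exposed by $(x_B^1,\tilde x)$ for some $B\in\mathcal D$.
5. Go to Step 2.

The box required in Step 1 exists by Lemma 7.3, because a path that is on at $x$ meets a cut that is off at $x'$. The next two lemmas justify Steps 3 and 4.

**Lemma 7.4** *In Steps 3(a) and 4(a), the current function $h_B$ disagrees with $g_B$ on the new sample.*

**Proof.** In Step 3, the boxes of $K$ are pairwise in parallel. Hence none of them contains the partner of a contact being opened, and the set of closed contacts in each of them can only shrink. By Lemma 7.2, box $B$ is critical and on just before the change. One-sided reduction therefore gives a positive sample $X\subseteq X_B(x)$. Since $h_B$ is monotone, $h_B(X)=0$.

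In Step 4, the boxes of $K$ are pairwise in series. Hence none of them contains the partner of a contact being closed, and their sets of closed contacts can only grow. By Lemma 7.2, box $B$ is critical and off just before the change. We obtain a negative sample $Y\supseteq X_B(x)$, and $h_B(Y)=1$. □

**Lemma 7.5** *In Steps 3(b) and 4(b), a box to be activated exists.*

**Proof.** Consider Step 3(b). As in the preceding proof, the only changes in the boxes of $K$ are the openings made by the algorithm. Thus $X_B(\tilde x)=X_B(x)\cap R_B$ for every $B\in K$. By Lemma 6.3(1), every box of $K$ is off at $\tilde x$. On the other hand $f(\tilde x)=1$, so there is a path $P$ of $\Phi$ whose boxes are on at $\tilde x$.

Extend $K$ to a cut $K^*$ of $\Phi$. By the maximality of $K$ in $\mathcal D$, we have $K^*\cap\mathcal D=K$. The box $D_0$ common to $P$ and $K^*$ is on at $\tilde x$, so it is not in $\mathcal D$. Let $\gamma$ be the lowest gate above $D_0$ that has an active box below it, and let $B$ be such a box. Let $\delta$ be the subformula rooted at the child of $\gamma$ that contains $D_0$. No leaf of $\delta$ is active.

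We claim that $\gamma$ is an OR gate. Otherwise, all active boxes below $\gamma$ are in series with $D_0$, so no member of $K$ is below $\gamma$. Each member of $K$ then has the same lowest common ancestor with $B$ as with $D_0$. Hence $B\notin K$, and the boxes of $K\cup\{B\}$ are pairwise in parallel. This contradicts the maximality of $K$.

At $x_B^0$ there is a cut $K'$ of $\Phi$ whose boxes are off. It contains $B$, because $B$ is critical. Since $\gamma$ is an OR gate, $K'$ contains a cut of $\delta$. Since $D_0\in P$, the path $P$ contains a path of $\delta$. Therefore $P$ and $K'$ share a leaf $D$ of $\delta$. This box is inactive, and by Lemma 7.3 it is exposed by $(\tilde x,x_B^0)$.

In Step 4(b), we have $X_B(\tilde x)=X_B(x)\cup R_B$ for every $B\in K$. By Lemma 6.3(2), these boxes are on at $\tilde x$, while $f(\tilde x)=0$. Repeat the argument, exchanging on with off, paths with cuts, and AND with OR. It gives an active box $B$, and an inactive box $D$ lying in a path that is on at $x_B^1$ and in a cut that is off at $\tilde x$. Lemma 7.3 applies again. □

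**Theorem 7.1** *Let $f$ be a boxed configuration on $n$ switches with a series-parallel frame. Given its layout, the Two-Way Switch Algorithm learns $f$ exactly. The algorithm is deterministic, runs in polynomial time, and makes $O(n^2)$ equivalence queries and $O(n^3)$ membership queries. Each of its hypotheses is a boxed configuration with the given layout.*

**Proof.** By Lemmas 7.4 and 7.5, every counterexample in Step 2 either activates a box or supplies a sample on which some $h_B$ is wrong. The first happens at most $2n$ times. By Theorem 6.1, the second happens at most
$$\sum_B(|E_B|+3)^2/4=O(n^2)$$
times, since the sets $E_B$ are disjoint and nonempty. Thus the algorithm halts with a correct hypothesis after $O(n^2)$ equivalence queries.

Apart from the searches in Steps 3(b) and 4(b), each counterexample is handled with $O(n)$ membership queries. Each search tests $O(n^2)$ pairs of boxes, and there are at most $2n$ searches. This gives $O(n^3)$ membership queries in all. The remaining work consists of evaluating formulas and solving linear systems of polynomial size.

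To express $h$ with the full layout, consider each maximal subformula of $\Phi$ having no active leaf. Give all its boxes the constant function 1 if its parent is an AND gate, and the constant function 0 otherwise. □

Combining this theorem with Section 5 gives the dichotomy.

**Theorem 7.2** *Let $\mathcal G$ be a class of frames closed under minors and substitution. Consider the problem of learning a boxed configuration with frame in $\mathcal G$, given its layout.*

1. *If $\mathcal G$ does not contain the Wheatstone bridge, then there is a polynomial time exact learning algorithm.*
2. *If $\mathcal G$ contains the Wheatstone bridge, then a polynomial time exact or PAC algorithm would give one for all contact networks. Under the cryptographic assumption, no such algorithm exists. This holds even if only one box is hidden and that box is an ordinary switch configuration.*

**Proof.** In the first case, every member of $\mathcal G$ is series-parallel by Property 2, and Theorem 7.1 applies.

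In the second case, $\mathcal G$ contains two edges in series and two edges in parallel, since both are minors of the bridge. By substitution, it contains the frame of every $\Lambda(n,m)$. Now apply the implication from (3) to (1) in Theorem 5.1, and then Theorem 4.1. □

## 8 Conclusions, Extensions and Open Questions

We have shown that giving each switch a second contact makes switch configurations as hard to learn as arbitrary contact networks. When the layout is known and the frames come from a class closed under minors and substitution, the Wheatstone bridge is the only obstruction to efficient learning.

The reduction extends to *double-pole* switches, whose two contacts close together. Use a second contact $x_k$ in place of $\bar x_k$ in each bridge. Replace each $\bar v_k$ in $S$ by $u_k$, and each $\bar u_k$ in $T$ by $v_k$. In the proof of Lemma 5.2, the condition $S=1$ now supplies $\lambda$, and the condition $T=0$ supplies $\mu$. Box $B_0$ is critical exactly when, for some $a$, the tuple $(x_k,u_k,v_k,c_k)$ is $(1,0,0,1)$ for the literals true at $a$ and $(0,1,1,0)$ for the others. The rest of Section 5 is unchanged. Thus Theorem 5.1 also holds for monotone contact networks in which each variable labels at most two edges.

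Our algorithm needs the layout. We have not determined whether a series-parallel two-way switch configuration can be learned in polynomial time when nothing about its wiring is known. This is the problem of learning (AND, OR) formulas in which each literal occurs at most once. The procedure of Section 6 does not refer to a frame, but we use the frame to obtain its samples.

Our reduction places the two contacts of a switch far apart in the graph. In a single-pole double-throw switch, and in a branching program, the two contacts share a vertex. Theorem 5.1 does not cover networks with that restriction, and we leave their learnability open.

Finally, Coullard and Hellerstein [5] also asked whether a representation over a field other than GF[2] or GF[3] can be constructed efficiently from an independence oracle. We have not addressed that question. Section 6 depends on the fact that a binary vector is determined by its support, so a further idea would be needed to handle boxes over larger fields.
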